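\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\OS}{\mathsf{O}_{\mathrm S}}
\newcommand{\OI}{\mathsf{O}_{\mathrm I}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\MLthr}{\epsilon^*_{\mathsf{ML}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Two-Distance Bound for the Erasure Channel:\\ Codes over a Fixed Field Within a Constant Factor\\ of MDS Performance near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An upper bound on the block error probability of a linear code over the erasure channel is proved that uses only the minimum distances of the code and of its dual. Suppose that the two distances, each divided by its Singleton limit, asymptotically add up to more than one. Then the code achieves capacity and, on an explicit interval of erasure probabilities, its error probability is within a constant factor of that of an ideal maximum distance separable (MDS) code. The value one cannot be lowered uniformly in the field order. In particular, Garcia--Stichtenoth codes of rate $r$ over a fixed field of square order $q\geq49$ attain the sphere-packing exponent whenever $1/(r(\sqrt q-1))<\epsilon<1-r$. A second version of the bound tolerates low-weight codewords that are rarely erased. For every finite field and every rate, it yields linear codes with deterministic polynomial-time construction, encoding and decoding whose error probability is optimal up to a constant factor on a short, but nonempty, interval of erasure probabilities below $1-r$.
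\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, explicit linear codes over a fixed finite field are shown to attain the reliability function of the erasure channel on an interval of rates ending at capacity. On that interval their error probability is optimal up to a constant factor.

The starting point is the work of Paolini and Liva \cite{PL19}, who bound the maximum likelihood (ML) error exponent of a linear code ensemble in terms of its weight spectral shape, following \cite{SF99,BM04}. For random parity-check codes of rate $r$ their bound equals the sphere-packing exponent at all erasure probabilities between $\epsilon_c=(1-r)/(1+(q-1)r)$ and $1-r$. This is also the exponent of MDS codes \cite{FOK08}, which do not exist at large lengths over a fixed field. The conclusion of \cite{PL19} is fragile. If the spectral shape is only known to exceed the random one by at most $\xi$, then the certified threshold drops by $\xi/\log q$, and both capacity and the optimal exponent are lost. For an explicit code one can rarely do better than such an approximate estimate.

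We show that approximate information is enough, provided that it is available for both the code and its dual. The results are the following.
\begin{itemize}
\item Let the normalized minimum distances $\omega_0$ and $\omega_0^\perp$ of a code sequence and of its dual satisfy $\omega_0/(1-r)+\omega_0^\perp/r>1$. Then the ML threshold is exactly $1-r$ and, on an explicit interval below it, the error probability is within a constant factor of that of an MDS code (Theorems~\ref{thm:finite} and~\ref{thm:asympt}).
\item The minimum distances can be replaced by the least weights that are likely to be erased (Theorem~\ref{thm:robust}). Hence all ensembles whose two spectral shapes are close enough to the random ones have the optimal exponent near capacity.
\item For square $q\geq49$, the algebraic geometry (AG) codes of Garcia and Stichtenoth are optimal up to a constant factor at all rates $1/(\epsilon(\sqrt q-1))<r<1-\epsilon$ (Theorem~\ref{thm:ag}).
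\item Over every finite field, including $\F_2$, explicit linear codes have the same property on some interval of rates below capacity (Theorem~\ref{thm:explicit}).
\end{itemize}
The codes are linear, so ML decoding is Gaussian elimination. Neither family is shown to be optimal all the way down to the critical rate, and the interval obtained in the last item is very short.

To the best of our knowledge, no published deterministic polynomial-time scheme attains the reliability function of a fixed erasure channel at a positive rate below capacity. The exponents known for explicit concatenated and expander codes are positive but smaller than the optimal one \cite{Forney66,BZ82,BZ02}. Concatenated codes reach the random coding exponent when the inner codes are drawn at random \cite{Tho87}. Reed--Muller codes achieve capacity \cite{KKM17}, but with exponent zero. Reproducing the whole random spectrum would give explicit codes on the Gilbert--Varshamov bound. For binary codes this is a long-standing problem \cite{DMW24}, for which a subexponential-time construction has recently been announced \cite{Sub26}.

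Closest to our method are the sharp threshold bound of Tillich and Z\'emor \cite{TZ00}, which uses the minimum distance but does not locate the threshold, and Didier's bound \cite{Did06}, which uses the generalized Hamming weights of the code. Error probabilities of AG codes were studied through their spectra in \cite{KTV92}. In the language of secret sharing, Peng, Chen and Zhao \cite{PCZ21} showed that AG codes behave like MDS codes on almost all coordinate sets when $q$ grows and the genus is $o(\sqrt q)$. Here $q$ is fixed and the genus grows linearly with the length.

\section{Preliminaries}\label{sec:prel}

Codes are linear over $\F_q$, and each symbol is erased independently with probability $\epsilon\in(0,1)$. For an $[n,k]$ code $\C$ with $0<k<n$, we let $m=n-k$ and denote by $d$ and $d^\perp$ the minimum distances of $\C$ and $\C^\perp$. The Singleton defect is $s=m+1-d$. For $E\subseteq\{1,\dots,n\}$, with complement $\bar E$, we write $\C(E)$ for the subcode of words supported in $E$. The support of a subcode is the union of the supports of its words.

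A set $E$ is called \emph{failing} if $\C(E)\neq\{0\}$, and $F_e$ is the number of failing sets of size $e$. The ML block error probability is
\[
P_B(\C,\epsilon)=\sum_{e}F_e\,\epsilon^e(1-\epsilon)^{n-e}.
\]
For a sequence of codes, or of ensembles, $\MLthr$ is the supremum of the $\epsilon$ at which $P_B$, or its mean, tends to zero. All codes in an ensemble are assumed to have the same dimension.

Every set of size larger than $m$ is failing. Therefore $P_B(\C,\epsilon)\geq P_S(\epsilon)$, where
\begin{equation}\label{eq:singleton}
P_S(\epsilon)=\sum_{e=m+1}^n\binom ne\epsilon^e(1-\epsilon)^{n-e}
\end{equation}
is the error probability of an ideal $[n,k]$ MDS code. Given more than $m$ erasures there are at most $q^{k-1}$ possible outputs. Thus any code with $q^k$ words, linear or not, has average error probability at least $(1-1/q)P_S(\epsilon)$ under any decoder.

Logarithms are binary. We write $H_b$ and $H_q$ for the binary and $q$-ary entropy functions and $\KL(\cdot,\cdot)$ for the divergence between Bernoulli distributions. If $k/n\to r$ and $\epsilon<1-r$, then $-\frac1n\log P_S(\epsilon)$ tends to the sphere-packing exponent $\KL(1-r,\epsilon)$. A code sequence with $P_B=O(P_S)$ is therefore optimal up to a constant factor and attains the reliability function. We also recall that a Hamming ball of radius $xn$ in $\F_q^n$ has at most $q^{nH_q(x)}$ elements for $x\leq1-1/q$.

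The next two lemmas are standard (see, e.g., \cite{Wei91}).

\begin{lemma}\label{lem:dual}
For every $E$,
\[
\dim\C^\perp(\bar E)=m-|E|+\dim\C(E).
\]
For $i\notin E$, we have $\C(E\cup\{i\})=\C(E)$ if and only if $i\in\supp\C^\perp(\bar E)$.
\end{lemma}
\begin{IEEEproof}
Let $\mathbf H_E$ consist of the columns, indexed by $E$, of a full-rank parity-check matrix. The spaces $\C(E)$ and $\C^\perp(\bar E)$ correspond to its right and left kernels, which gives the first claim. Adding column $i$ creates no new codeword if and only if that column is outside the span of $\mathbf H_E$. This means that some combination of the rows vanishes on $E$ but not at $i$.
\end{IEEEproof}

\begin{lemma}\label{lem:supp}
Let all nonzero words of a $j$-dimensional code have weight at least $v$. Then its support has size at least $v+j-1$, and at least $\tau_jv$, where $\tau_j=\sum_{i=0}^{j-1}q^{-i}$.
\end{lemma}
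\begin{IEEEproof}
The first claim is the Singleton bound. For the second, add up the weights of the $q^j-1$ nonzero words. Each position of the support contributes $q^j-q^{j-1}$.
\end{IEEEproof}

The only facts needed about AG codes are collected below. Part~1 is in \cite[Sec.~2.2]{Sti09}, and part~2 is from \cite{GS96,Shum01}.

\begin{lemma}\label{lem:ag}
1) Take $n$ rational points on a curve of genus $g$ over $\F_q$ and a divisor of degree $k+g-1$ disjoint from them, where $0<k<n$ and $g\leq k\leq n-g$. The associated AG code has dimension $k$ and
\[
d\geq n-k+1-g,\qquad d^\perp\geq k+1-g.
\]
2) Let $q\geq49$ be a square and $\gamma=1/(\sqrt q-1)$. For an infinite sequence of integers $n_0$, the Garcia--Stichtenoth tower provides a curve of genus $g\leq\gamma n_0$ on which such codes exist for all $n\leq n_0$ and all $k$ as above. Their generator matrices can be computed deterministically in time polynomial in $n_0$.
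\end{lemma}

\section{Main Results}\label{sec:main}

Theorem~\ref{thm:finite} gives the finite-length bound. Theorem~\ref{thm:asympt} turns it into a criterion for attaining the optimal exponent and shows that the criterion is sharp. Theorem~\ref{thm:robust} then weakens the hypotheses, as is needed over small fields.

\begin{thm}\label{thm:finite}
Let $\C$ be an $[n,k]$ code with Singleton defect $s$ and dual distance $d^\perp$.
\begin{enumerate}
\item If $\epsilon>s/(s+d^\perp)$, then
\begin{equation}\label{eq:main}
P_S(\epsilon)\leq P_B(\C,\epsilon)\leq\frac{P_S(\epsilon)}{1-\theta},\qquad
\theta=\frac{s(1-\epsilon)}{d^\perp\epsilon}.
\end{equation}
\item For $0\leq t\leq m$, decoding from a uniformly random set of $k+t$ positions fails with probability at most $\lambda^{t+1}$, where $\lambda=sk/((m+1)d^\perp)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We first relate the failing sets of two consecutive sizes, and then iterate the relation.

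\subsubsection{An exchange identity}
Count the pairs $(E,i)$ such that $|E|=e$, $i\notin E$ and $\C(E\cup\{i\})=\C(E)\neq\{0\}$. By Lemma~\ref{lem:dual}, a failing set $E$ occurs in $|\supp\C^\perp(\bar E)|$ pairs. On the other hand, a failing set $E'$ of size $e+1$ equals $E\cup\{i\}$ for such a pair exactly when $i\in E'\setminus\supp\C(E')$. Hence
\begin{multline}\label{eq:exchange}
\sum_{\substack{E\text{ failing}\\|E|=e}}|\supp\C^\perp(\bar E)|\\
=\sum_{\substack{E'\text{ failing}\\|E'|=e+1}}\big(e+1-|\supp\C(E')|\big).
\end{multline}

\subsubsection{Iteration}
Let $e=m-t$ with $t\geq0$. For a failing set $E$ of size $e$, Lemma~\ref{lem:dual} gives $\dim\C^\perp(\bar E)\geq t+1$. By Lemma~\ref{lem:supp}, each term on the left of \eqref{eq:exchange} is at least $d^\perp+t$. Each term on the right is at most $e+1-d=s-t$. With $x^+=\max\{0,x\}$, we obtain
\begin{equation}\label{eq:ratio}
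F_{m-t}\leq\frac{(s-t)^+}{d^\perp+t}\,F_{m-t+1}.
\end{equation}
Put $b_e=F_e\epsilon^e(1-\epsilon)^{n-e}$. Then $b_e\leq\theta b_{e+1}$ for all $e\leq m$, and $b_{m+1}\leq P_S(\epsilon)$. The hypothesis of part~1 says that $\theta<1$, so
\[
P_B(\C,\epsilon)=P_S(\epsilon)+\sum_{e\leq m}b_e\leq P_S(\epsilon)\sum_{j\geq0}\theta^j .
\]
This is \eqref{eq:main}.

Part~2 is trivial if $s=0$. Otherwise neither $\C$ nor $\C^\perp$ is MDS, so $d^\perp\leq k$. Let $p_e=F_e/\binom ne$. From \eqref{eq:ratio},
\[
p_{m-t}\leq\frac{k+t}{d^\perp+t}\cdot\frac{(s-t)^+}{m+1-t}\,p_{m-t+1}\leq\lambda\,p_{m-t+1},
\]
because both fractions are non-increasing in $t$. Since $p_{m+1}=1$, the claim follows.
\end{IEEEproof}

\begin{remark}
The dual distance cannot be dispensed with. An MDS code padded with $s$ zero coordinates has Singleton defect $s$, but it tolerates only a fraction $1-k/(n-s)$ of random erasures.
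\end{remark}

\begin{thm}\label{thm:asympt}
Consider a sequence of codes with $k/n\to r\in(0,1)$, $\liminf d/n\geq\omega_0$ and $\liminf d^\perp/n\geq\omega_0^\perp$. If
\begin{equation}\label{eq:criterion}
\frac{\omega_0}{1-r}+\frac{\omega_0^\perp}{r}>1,
\end{equation}
then $\MLthr=1-r$. Moreover
\[
\epsilon_0=\frac{1-r-\omega_0}{1-r-\omega_0+\omega_0^\perp}
\]
is smaller than $1-r$, and for $\epsilon_0<\epsilon<1-r$ we have $P_B=O(P_S)$ and
\[
\lim_{n\to\infty}-\frac1n\log P_B(\C,\epsilon)=\KL(1-r,\epsilon).
\]
Conversely, for every $r\in(0,1)$ and $\eta>0$ there are a finite field and a code sequence over it for which the left-hand side of \eqref{eq:criterion} exceeds $1-\eta$ and $\MLthr<1-r$.
\end{thm}
\begin{IEEEproof}
Both \eqref{eq:criterion} and $\epsilon_0<1-r$ are equivalent to $r(1-r-\omega_0)<(1-r)\omega_0^\perp$. For $\epsilon>\epsilon_0$ we have $\limsup\theta<1$ in \eqref{eq:main}. The direct part follows, since $P_S(\epsilon)$ tends to $0$ for $\epsilon<1-r$ and to $1$ for $\epsilon>1-r$.

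For the converse, take $a>0$ small and $q$ a large square. Form the direct sum of two codes from Lemma~\ref{lem:ag}, both of length $n_0$, with rates tending to $r+a$ and $r-a$. Its rate tends to $r$, and we may take $\omega_0=(1-r-a-\gamma)/2$ and $\omega_0^\perp=(r-a-\gamma)/2$. The left-hand side of \eqref{eq:criterion} is then $1-(a+\gamma)/(2r(1-r))$, which exceeds $1-\eta$. The first summand forces $\MLthr\leq1-r-a$.
\end{IEEEproof}

By the asymptotic Plotkin bound, each term in \eqref{eq:criterion} is at most $1-1/q$, so the criterion never holds for binary codes. Two observations remove this obstacle. First, the dual subcodes in \eqref{eq:exchange} have dimension at least $m-e+1$, so their supports are larger than a single word. Second, a low-weight word does little harm if it is rarely erased. To make this precise, let $L(\C,\epsilon,x)$ be the probability that the erased set contains the support of a nonzero codeword of weight less than $x$.

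\begin{thm}\label{thm:robust}
Consider ensembles of $[n,k]$ codes over $\F_q$ with $k/n\to r$, where $\max\{r,1-r\}\leq\rho<1$. Suppose that $\varphi,\varphi^\perp\in(0,1)$ and $c>0$ satisfy
\begin{equation}\label{eq:criterion2}
\varphi+\frac q{q-1}\,\varphi^\perp>1
\end{equation}
and, for all large $n$,
\begin{equation}\label{eq:light}
\begin{aligned}
\Ex\,L\big(\C,1-r,\varphi(1-r)n\big)&\leq2^{-cn},\\
\Ex\,L\big(\C^\perp,r,\varphi^\perp rn\big)&\leq2^{-cn}.
\end{aligned}
\end{equation}
Then there are $\Delta>0$ and $M$, depending only on $q,\rho,\varphi,\varphi^\perp$ and $c$, such that for all large $n$
\[
\Ex\,P_B(\C,\epsilon)\leq M\,P_S(\epsilon)\qquad\text{for all }\epsilon\geq1-r-\Delta .
\]
In particular $\MLthr=1-r$, and the error exponent is $\KL(1-r,\epsilon)$ for $1-r-\Delta\leq\epsilon<1-r$.
\end{thm}
\begin{IEEEproof}
As $\tau_j\to q/(q-1)$, we can fix $j$ with $\varphi+\tau_j\varphi^\perp>1$. Let $u=\varphi(1-r)n$ and $v=\varphi^\perp rn$, and take $n$ large enough that $u<m+1$. Let $X_e$ be the number of sets $E$ of size $e$ for which $\C(E)$ has a nonzero word of weight less than $u$. Let $Y_e$ be the number of those for which $\C^\perp(\bar E)$ has a nonzero word of weight less than $v$.

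Suppose $e\leq m+1-j$. A failing set of size $e$ has $\dim\C^\perp(\bar E)\geq j$. Unless it is counted by $Y_e$, it contributes at least $\tau_jv$ to the left of \eqref{eq:exchange}, by Lemma~\ref{lem:supp}. A term on the right is at most $m+1-u$ unless its set is counted by $X_{e+1}$, and it is always at most $n$. Therefore
\[
\tau_jv\,(F_e-Y_e)\leq(m+1-u)F_{e+1}+nX_{e+1}.
\]
Let $\Sigma=\sum_{e\leq m+1-j}b_e$, with $b_e$ as before, and let $T$ be the probability of more than $m+1-j$ erasures. Multiplying by $\epsilon^e(1-\epsilon)^{n-e}/(\tau_jv)$ and summing over $e$ gives $\Sigma\leq\theta'(\Sigma+T)+Q$, where
\begin{align*}
\theta'&=\frac{(m+1-u)(1-\epsilon)}{\tau_jv\,\epsilon},\\
Q&=L(\C^\perp,1-\epsilon,v)+\frac{n(1-\epsilon)}{\tau_jv\,\epsilon}\,L(\C,\epsilon,u).
\end{align*}
Whenever $\theta'<1$, it follows that
\begin{equation}\label{eq:robust}
P_B(\C,\epsilon)\leq\Sigma+T\leq\frac{T+Q}{1-\theta'}.
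\end{equation}

Now let $|\epsilon-(1-r)|\leq\Delta$. If $\Delta$ is small enough in terms of the listed parameters and $n$ is large, the following statements hold.
\begin{itemize}
\item The quantity $\theta'$ is bounded away from $1$ from below, because at $\epsilon=1-r$ it tends to $(1-\varphi)/(\tau_j\varphi^\perp)<1$.
\item The probability of each erasure pattern is at most $(1+\Delta/(1-\rho))^n\leq2^{cn/2}$ times its probability at $\epsilon=1-r$. Hence \eqref{eq:light} gives $\Ex\,Q=O(2^{-cn/2})$.
\item We have $P_S(\epsilon)\geq P_S(1-r-\Delta)\geq2^{-cn/4}$.
\item For $e\leq m$, the probability of $e$ erasures is at most $n/(k\epsilon)$ times that of $e+1$ erasures. Hence $T\leq(1+n/(k\epsilon))^{j-1}P_S(\epsilon)$.
\end{itemize}
Averaging \eqref{eq:robust} over the ensemble proves the claim for these $\epsilon$. For $\epsilon>1-r+\Delta$ it is trivial, because $P_S(\epsilon)\geq P_S(1-r+\Delta)\to1$.
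\end{IEEEproof}

Condition \eqref{eq:light} can be checked with the function
\[
\mathsf h_\delta(\omega)=H_b(\omega)-\delta H_b(\omega/\delta)-G(\omega)
\]
of \cite{PL19}. There it has to be positive on all of $(0,\delta]$. Here an initial segment is enough.

\begin{cor}\label{cor:spectral}
Let $k/n\to r\in(0,1)$, and let the average weight enumerator of the ensemble satisfy $\frac1n\log\mathcal A_w\leq G(w/n)+o(1)$ uniformly in $w\geq1$. Let $G^\perp$ and $\mathsf h^\perp_\delta$ play the same roles for the dual ensemble. If $\varphi,\varphi^\perp\in(0,1)$ satisfy \eqref{eq:criterion2} and
\[
\inf_{0<\omega\leq\varphi(1-r)}\mathsf h_{1-r}(\omega)>0,\qquad
\inf_{0<\omega\leq\varphi^\perp r}\mathsf h^\perp_r(\omega)>0,
\]
then the conclusion of Theorem~\ref{thm:robust} holds for some $\Delta>0$ and $M$.
\end{cor}
\begin{IEEEproof}
By uniform continuity of $\delta H_b(\omega/\delta)$, the first infimum remains positive when $\mathsf h_{1-r}$ is replaced by $\mathsf h_\delta$ for some $\delta>1-r$. More than $\delta n$ erasures occur with exponentially small probability. Apart from this event, the first expectation in \eqref{eq:light} is at most
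\[
\sum_{w}\mathcal A_w\frac{\binom{\lfloor\delta n\rfloor}w}{\binom nw}\leq\sum_w2^{-n\mathsf h_\delta(w/n)+o(n)},
\]
with both sums over $1\leq w<\varphi(1-r)n$. This is exponentially small. The dual is treated in the same way.
\end{IEEEproof}

\begin{example}
Let $q=2$ and $r=1/2$. Suppose that both spectral shapes exceed the random one by at most $0.04$, so that $G(\omega)=G^\perp(\omega)=H_b(\omega)-0.46$ in Corollary~\ref{cor:spectral}. With this information the bound of \cite{PL19} gives $\MLthr\geq0.46$. Here $\mathsf h_{1/2}(\omega)=0.46-H_b(2\omega)/2$, and the corollary applies with $\varphi=\varphi^\perp=0.334$. Thus $\MLthr=1/2$, and the exponent is optimal on an interval below $1/2$.
\end{example}

\section{Results for Specific Codes}\label{sec:codes}

\subsection{Algebraic Geometry Codes}

The designed distance of an AG code falls short of the Singleton bound by the genus. Over a fixed field this is a positive fraction of the length. Against random erasures, however, the loss is only a constant factor in the error probability.

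\begin{thm}\label{thm:ag}
Every AG code as in part~1 of Lemma~\ref{lem:ag} satisfies, for $\epsilon>g/(k+1)$,
\begin{equation}\label{eq:ag}
P_B(\C,\epsilon)\leq\frac{\epsilon(k+1-g)}{\epsilon(k+1)-g}\,P_S(\epsilon).
\end{equation}
In particular, let $q\geq49$ be a square, $\gamma=1/(\sqrt q-1)$ and $r(1-r)>\gamma$. The Garcia--Stichtenoth codes with $n=n_0$ and $k=\lceil rn\rceil$ have $\MLthr=1-r$. For $\gamma/r<\epsilon<1-r$ they satisfy
\[
P_B(\C,\epsilon)\leq\frac{\epsilon(r-\gamma)}{\epsilon r-\gamma}\,P_S(\epsilon),
\]
and their error exponent is $\KL(1-r,\epsilon)$.
\end{thm}
\begin{IEEEproof}
Inserting $s\leq g$ and $d^\perp\geq k+1-g$ in \eqref{eq:main} gives \eqref{eq:ag}. The factor equals $\epsilon(1-x)/(\epsilon-x)$ with $x=g/(k+1)$, and it increases with $x$. For the tower we have $x\leq\gamma/r<1-r$. The requirement $g\leq k\leq n-g$ holds for large $n$, because $\gamma<\min\{r,1-r\}$.
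\end{IEEEproof}

\begin{example}
Let $q=256$ and $r=1/2$, so that $\gamma=1/15$. The designed distance guarantees only $\MLthr\geq13/30$. Theorem~\ref{thm:ag} gives $\MLthr=1/2$ and the optimal exponent for $2/15<\epsilon<1/2$. At $\epsilon=1/4$ the error probability is at most $13/7$ times that of an ideal MDS code, at every level of the tower. Part~2 of Theorem~\ref{thm:finite} holds with $\lambda\leq2/13$. Hence, if the symbols arrive in random order, the mean number needed beyond $k$ is at most $\lambda/(1-\lambda)\leq2/11$.
\end{example}

\subsection{Explicit Codes over Every Finite Field}

We now construct codes that satisfy the hypotheses of Theorem~\ref{thm:robust} for any $q$.

\begin{thm}\label{thm:explicit}
Fix a prime power $q$ and $\rho\in[1/2,1)$. There are $\Delta>0$ and $M$ with the following property. For every $r\in[1-\rho,\rho]$ there is an infinite sequence of linear $[n,k]$ codes over $\F_q$, with $k=rn+O(1)$, such that
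\[
P_B(\C,\epsilon)\leq M\,P_S(\epsilon)\qquad\text{for all }\epsilon\geq1-r-\Delta .
\]
Their generator matrices can be computed deterministically from $(n,k)$ in time polynomial in $n$.
\end{thm}

The codes are two-level generalized concatenated codes \cite{BZ82}. The outer codes are AG codes expanded over a subfield, a device used in \cite{ALT01} to control a code and its dual together. The inner code has constant length. It is made to contain both low-weight words and low-weight parity checks, so that the dual code has the same form as the code itself. The low-weight checks will exclude codewords that are very light in many blocks.

Fix numbers $\varphi$ and $\varphi'$, depending only on $q$, with
\[
\frac{q-1}{2q-1}<\varphi<\varphi'<\frac12 .
\]
Then \eqref{eq:criterion2} holds with $\varphi^\perp=\varphi$. Fix also $\alpha\in(0,1/4)$ with $H_q(2\alpha)<(1-\rho)/2$. Let $\ell$ be an even multiple of the characteristic of $\F_q$, and let $B\geq4\ell^4$ be a multiple of $\ell^2$. Throughout, $\ell$ is sufficiently large in terms of $q$ and $\rho$, then $B$ is sufficiently large in terms of $q$, $\rho$ and $\ell$, and finally $n\to\infty$.

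Split $\{1,\dots,B\}$ into $b=B/\ell$ \emph{groups} of size $\ell$. Let $\U\subseteq\F_q^B$ be spanned by the indicator vectors of the groups. Since $\ell=0$ in $\F_q$, we have $\U\subseteq\U^\perp$. Put $K=\ell\lfloor rB/\ell\rfloor$.

\begin{lemma}\label{lem:inner}
There are $c_1>0$, depending only on $q$ and $\rho$, and a $[B,K]$ code $\D_0$ with $\U\subseteq\D_0\subseteq\U^\perp$ for which the following holds. Let $(\D,\delta)$ be either $(\D_0,1-r)$ or $(\D_0^\perp,r)$, and let $E$ contain each position independently with probability $\delta$. Then:
\begin{enumerate}
\item every word of $\D\setminus\U$ has weight larger than $2\alpha B$;
\item $\Ex\dim\D(E)\leq\rho^\ell B$;
\item for every coset of $\D$, the probability that it contains a vector supported in $E$ with weight in $(\alpha B,\varphi'\delta B]$ is at most $2^{-c_1B}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Draw $\D_0$ uniformly among the $K$-dimensional spaces between $\U$ and $\U^\perp$. In both cases $\D$ is then uniform among the spaces of its dimension between $\U$ and $\U^\perp$, and $|B-\dim\D-\delta B|\leq\ell$. If $\D'$ is such a uniform space of dimension $\kappa$, and $x_1,\dots,x_J$ are linearly independent modulo $\U$, then passing to $\U^\perp/\U$ gives
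\begin{equation}\label{eq:indep}
\Pr\{x_1,\dots,x_J\in\D'\}\leq q^{(\kappa+b-B)J}.
\end{equation}

1) By \eqref{eq:indep}, the property fails with probability at most $q^{BH_q(2\alpha)-\delta B+b+\ell}$. This tends to zero as $B\to\infty$, because $\delta\geq1-\rho$.

2) Fix $E$. Let $z_0$ groups be disjoint from $E$ and $z_1$ groups be contained in $E$. Then $\dim\U(E)=z_1$ and $\dim\U^\perp(E)=|E|-b+z_0$. Apply \eqref{eq:indep} to the nonzero classes of $\U^\perp(E)/\U(E)$. The mean of $q^{\dim\D(E)-z_1}$ over $\D$ is then at most $1+q^{|E|+z_0-\delta B+\ell}$. By Jensen's inequality, the mean of $\dim\D(E)$ over $\D$ is at most
\[
z_0+z_1+(|E|-\delta B)^++\ell+1 .
\]
Averaging over $E$ gives at most $2b\rho^\ell+\sqrt B+\ell+1\leq3\rho^\ell B/\ell$. By Markov's inequality, the property fails with probability at most $3/\ell$.

3) For $w\leq\varphi'\delta B$, let $T_w$ be the set of vectors of weight $w$. We claim that, with probability tending to one, for all such $w$ and all $z\in\F_q^B$,
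\begin{equation}\label{eq:list}
|T_w\cap(z+\D)|\leq q^{4b}\big(1+|T_w|q^{-\delta B}\big).
\end{equation}
The argument is that of Zyablov and Pinsker \cite{ZP81}. Let $\kappa$ be the largest integer not exceeding $\dim\D$ with $|T_w|q^{\kappa+2b-B}\leq1$. Since $|T_w|\leq q^{BH_q(\varphi')}$ and $H_q(\varphi')<1$, we have $\kappa\geq b$. Let $\D'$ be a uniform $\kappa$-dimensional space between $\U$ and $\D$. It is also uniform between $\U$ and $\U^\perp$.

If some coset $z+\D'$ contains more than $q^{2\ell+b}$ vectors $x\in T_w$, then $2\ell$ of the differences $x-z$ are independent modulo $\U$. By \eqref{eq:indep} and a union bound over $z$ and these vectors, this has probability at most
\[
q^B\big(|T_w|q^{\kappa+b-B}\big)^{2\ell}\leq q^{B-2\ell b}=q^{-B}.
\]
Otherwise each coset of $\D$ contains at most $q^{2\ell+b+\dim\D-\kappa}$ vectors of $T_w$. By maximality, either $\kappa=\dim\D$ or $q^{\dim\D-\kappa}\leq|T_w|q^{2b+\ell+1-\delta B}$. As $3\ell+1\leq b$, a union bound over $w$ proves the claim.

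Assume \eqref{eq:list} and let $\zeta=(1-\rho)(1-H_q(\varphi'))/2$, so that $(\delta+\zeta)H_q(\varphi')\leq\delta-\zeta$. A set of size at most $(\delta+\zeta)B$ therefore supports at most $q^{(\delta-\zeta)B+1}$ vectors of weight at most $\varphi'\delta B$. Let $\pi_w$ be the probability that a fixed vector of weight $w$ is supported in $E$ and that $|E|\leq(\delta+\zeta)B$. The probability in property~3 is at most
\begin{align*}
&\Pr\{|E|>(\delta+\zeta)B\}+q^{4b}\sum_{w}\big(1+|T_w|q^{-\delta B}\big)\pi_w\\
&\qquad\stackrel{\mathrm a}{\leq}\exp(-2\zeta^2B)+q^{4B/\ell}\big(B\rho^{\alpha B}+q^{1-\zeta B}\big),
\end{align*}
where the sum is over $\alpha B<w\leq\varphi'\delta B$. Step `a' uses Hoeffding's inequality, $\pi_w\leq\rho^w$, and $\sum_w|T_w|\pi_w\leq q^{(\delta-\zeta)B+1}$. For large $\ell$ and $B$ the result is at most $2^{-c_1B}$, with $c_1$ independent of $\ell$ and $B$.

Altogether, one of the six requirements fails with probability at most $6/\ell+o(1)<1$.
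\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:explicit}]
We define the code and verify \eqref{eq:light}, separately for codewords with nonzero and with zero inner syndromes.

\subsubsection{Construction}
Fix $\D_0$ as in Lemma~\ref{lem:inner}; it does not depend on $n$. Choose a basis $g_1,\dots,g_K$ of $\D_0$ that begins with the $b$ group indicators, and a basis $h_{K+1},\dots,h_B$ of $\D_0^\perp$ that ends with them. Choose $g_{K+1},\dots,g_B$ so that, for $i,j>K$, the product $\langle g_i,h_j\rangle$ is $1$ if $i=j$ and $0$ otherwise. Then $g_1,\dots,g_B$ is a basis of $\F_q^B$, and its dual basis $h_1,\dots,h_B$ extends the given vectors.

Write a block $x\in\F_q^B$ in the basis $(g_i)$. Its first $K$ coordinates form its \emph{information part} and the other $B-K$ form its \emph{syndrome}. The syndrome identifies the coset $x+\D_0$, and $b$ of its coordinates are the sums of $x$ over the groups. For a word made of $N$ blocks, the information parts are concatenated into an information vector and the syndromes into a syndrome vector. Both are read as strings of \emph{symbols}. A symbol is a run of $\ell$ coordinates, identified with an element of $\F_{q^\ell}$ through a fixed basis. In each block, $B/\ell^2$ of the syndrome symbols consist of group sums.

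Take a curve from part~2 of Lemma~\ref{lem:ag} over $\F_{q^\ell}$, and set
\[
N=\lfloor\ell n_0/B\rfloor,\qquad n=NB,\qquad k=\ell\lfloor rn/\ell\rfloor .
\]
Its genus satisfies $g\leq n_0/(q^{\ell/2}-1)\leq n/(4\ell^4)$. Let $a=\lfloor n/\ell^4\rfloor$ and $a'=a+(KN-k)/\ell$. Since $|a'-a|\leq N+1$, both numbers lie between $n/(2\ell^4)$ and $2n/\ell^4$. Let $\OS$ be an AG code of length $(B-K)N/\ell$ and dimension $a$. Let $\OI$ be an AG code of length $KN/\ell$ and codimension $a'$.

The code $\C$ consists of the words whose information vector is in $\OI$ and whose syndrome vector is in $\OS$. Its dimension is $KN-\ell a'+\ell a=k$, and a generator matrix is computable in polynomial time. By Lemma~\ref{lem:ag}:
\begin{itemize}
\item[(S)] There are at most $q^{2n/\ell^3}$ syndrome vectors, and a nonzero one has at most $3n/\ell^4$ zero symbols.
\item[(I)] A nonzero information vector has at least $n/(4\ell^4)$ nonzero symbols.
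\end{itemize}

The dual code has the same description. Write its blocks in the basis $(h_i)$ and read symbols through the trace-dual basis of $\F_{q^\ell}$. The first $K$ coordinates of a block are now its syndrome with respect to $\D_0^\perp$, and they include the group sums. The other coordinates are its information part. The syndrome vector ranges over $\OI^\perp$ and the information vector over $\OS^\perp$, so (S) and (I) hold again by Lemma~\ref{lem:ag}.

We can thus treat $\C$ and $\C^\perp$ together, with $(\D,\delta)$ as in Lemma~\ref{lem:inner}. Let $E$ be the erased set at erasure probability $\delta$ and $E_i$ its part in block $i$. We show that a nonzero codeword of weight less than $\varphi\delta n$ is supported in $E$ with exponentially small probability.

\subsubsection{Nonzero syndrome vector}
Fix a nonzero syndrome vector. Call a block \emph{marked} if at least half of its $B/\ell^2$ group-sum symbols are nonzero. By (S), at most $6N/\ell^2$ blocks are unmarked. Call block $i$ \emph{light} if its prescribed coset of $\D$ contains a vector supported in $E_i$ of weight at most $\varphi'\delta B$. These events are independent across blocks.

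Consider a marked block. By property~1, the vectors of weight at most $\alpha B$ in its coset, if there are any, lie in a single coset $x_0+\U$. At least $B/(2\ell^2)$ groups have a nonzero prescribed sum. On such a group, the vectors of $x_0+\U$ have $q$ possible restrictions, all nonzero. Any two of them differ in all $\ell$ positions, so at most one has weight less than $\ell/2$. The probability that one of them is supported in $E_i$ is thus at most
\[
\delta+q\delta^{\ell/2}\leq\rho_1,\qquad\text{where }\rho_1=(1+\rho)/2 .
\]
Different groups are independent. Using property~3 for the larger weights, a marked block is light with probability at most
\[
\rho_1^{B/(2\ell^2)}+2^{-c_1B}\leq2\rho_1^{B/(2\ell^2)}.
\]

Let $\eta=(1-\varphi/\varphi')/2$. A word of weight less than $\varphi\delta n$ has more than $2\eta N$ blocks of weight at most $\varphi'\delta B$. Suppose that it has the given syndrome vector and is supported in $E$. Since $6/\ell^2\leq\eta$, at least $\eta N$ marked blocks are then light. A union bound over these blocks and over the syndrome vectors bounds the probability by
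\[
q^{2n/\ell^3}\,4^N\rho_1^{\eta n/(2\ell^2)}.
\]
As $N\leq n/(4\ell^4)$, this is exponentially small in $n$ when $\ell$ is large.

\subsubsection{Zero syndrome vector}
Let $\C'$ be the subcode with zero syndrome vector. All blocks of its words belong to $\D$. The weight of such a block is at least $2\alpha$ times its number of nonzero information symbols. For a block outside $\U$ this follows from property~1. For a block in $\U$, each nonzero information coordinate accounts for $\ell$ nonzero positions. By (I), the minimum distance of $\C'$ is at least $d'=\alpha n/(2\ell^4)$.

By property~2 and Hoeffding's inequality,
\begin{equation}\label{eq:nullity}
\sum_{i=1}^N\dim\D(E_i)\leq2\rho^\ell n
\end{equation}
except with probability at most $\exp(-2\rho^{2\ell}N)$.

Let $(x_1,\dots,x_N)$ be a nonzero word of $\C'$ supported in $E$. Take the largest $j\geq0$ for which the tail $(x_{j+1},\dots,x_N)$ has weight at least $d'/4$. This weight is less than $d'/4+B<d'/2$. A head $(x_1,\dots,x_j)$ has at most one completion in $\C'$ by a tail of weight less than $d'/2$, since two completions would differ by a word of weight less than $d'$.

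Fix $j$ and condition on $E_1,\dots,E_j$. The head belongs to $\D(E_1)\times\dots\times\D(E_j)$. If this space has dimension larger than $2\rho^\ell n$, then \eqref{eq:nullity} fails. Otherwise there are at most $q^{2\rho^\ell n}$ candidate tails, and each is supported in $E$ with conditional probability at most $\rho^{d'/4}$. Summing over $j$ gives
\[
\Pr\{\C'(E)\neq\{0\}\}\leq\exp(-2\rho^{2\ell}N)+Nq^{2\rho^\ell n}\rho^{\alpha n/(8\ell^4)}.
\]
This too is exponentially small in $n$ when $\ell$ is large, because $\ell^4\rho^\ell\to0$.

Hence \eqref{eq:light} holds with $\varphi^\perp=\varphi$ and with some $c>0$ that depends only on $q$ and $\rho$. Theorem~\ref{thm:robust} completes the proof, after finitely many lengths are discarded.
\end{IEEEproof}

\begin{remark}
Given $\epsilon$, choose $\rho$ with $1-\rho<1-\epsilon<\rho$. Since $\Delta$ does not depend on $r$, Theorem~\ref{thm:explicit} attains the reliability function of this fixed channel at every rate in some interval $(r_0,1-\epsilon)$.
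\end{remark}

\section{Conclusions}\label{sec:conc}

An identity between failing erasure patterns of consecutive sizes has been used to bound the ML error probability of a linear code through the weights of the code and of its dual. Under conditions that leave a fixed margin in these weights, the error probability near capacity is within a constant factor of the MDS value. This covers the Garcia--Stichtenoth codes whenever $\epsilon r>1/(\sqrt q-1)$, and an explicit family over every finite field on a short interval of rates. Whether explicit linear codes can attain the sphere-packing exponent on the whole range $\epsilon_c\leq\epsilon<1-r$ is not settled here.

\end{document}
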